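# Fitting a Cutoff to a Power Law: How Often Is None Found?

Claude

*Autonomous unpublished manuscript*

## Abstract

Malevergne, Pisarenko and Sornette compare Pareto tails with a "comprehensive" density proportional to $x^{-(b+1)}\exp[-(x/d)^c]$. Suppose that $n$ independent observations above a known threshold are exactly Pareto with index $b$, and that this family is fitted by maximum likelihood over $0<c\le\bar c$. We ask for the probability that the fit is a pure power law. It has a positive limit for $\bar c<b/2$. It equals $(\ln n)^{-3/16+o(1)}$ for $\bar c=b/2$, $(\ln n)^{-3/8+o(1)}$ for $b/2<\bar c<b$, and $n^{-1/2+o(1)}$ for $\bar c=b$. For larger $\bar c$ it is exponentially small. The fractional powers of $\ln n$ arise because the score behaves like a Kac random polynomial of degree $\ln n$.

With $c$ unrestricted, we also prove that the $\chi^2_2$ calibration of Wilks' test rejects too often at every level and every sample size $n\ge2$. The statistic grows like $2\ln\ln\ln n$. Correctly calibrated, the test is nevertheless optimal: it attains the sharp Kullback–Leibler boundary $n^{-1}\ln\ln\ln n$ for uniform detection within the family.

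**key-words:** Pareto distribution, cutoff, Wilks' test, persistence exponent, random polynomials

## 1. Motivation of the study

Whether a power law continues indefinitely or ends in a cutoff matters to practitioners, who extrapolate it to unobserved losses, and to theorists, who try to explain it. A common way to decide is to fit both models and compare their likelihoods. Clauset, Shalizi and Newman (2009) do so for an exponential cutoff. Aban, Meerschaert and Panorska (2006) and Maschberger and Kroupa (2009) give tests for a sharp truncation. Albrecher, Araujo-Acuna and Beirlant (2021) estimate a Weibull tempering and obtain asymptotic normality when it is present.

Malevergne, Pisarenko and Sornette (2003), hereafter MPS, leave the exponent of the cutoff free. Their comprehensive distribution contains the Pareto, stretched-exponential and incomplete Gamma models, and they refer its likelihood ratio against the Pareto law to a $\chi^2_2$ distribution. In their Appendix A.2 they also observe that a stretched-exponential fit to Pareto data falls on the Pareto boundary with limiting probability $1/2$. They do not ask the same question of the comprehensive family. How often does it return the power law that generated the data?

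Two departures from classical theory meet here. First, the exponent of the cutoff is undefined when there is no cutoff (Davies 1977). In mixture models, such a loss of identifiability makes the likelihood ratio diverge like $\ln\ln n$ (Hartigan 1985; Bickel and Chernoff 1993; Liu, Pasarica and Shao 2003; Liu and Shao 2004), with a corresponding loss of power (Hall and Stewart 2005). Second, the score can have infinite variance. The closest work we know is that of Battey, McCullagh and Xiang (2024), who find the probability of a boundary estimate for one such score, in a mixture with specified components. In our problem a continuum of scores, on both sides of the infinite-variance transition, must all have the same sign.

We show that this event is governed by the probability that a random polynomial has no positive root. The exponent of that probability was characterized by Dembo, Poonen, Shao and Zeitouni (2002), and evaluated by Poplavskyi and Schehr (2018) and FitzGerald, Tribe and Zaboronski (2022). We take its value from them. Our contribution is the reduction of the likelihood problem to it, including the effect of the largest observations, which are not Gaussian.

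Section 2 describes the model. Section 3 answers the question above. Section 4 examines Wilks' test, and Section 5 concludes. The theorems are proved in the appendices.

## 2. Some basic features of the likelihood

### 2.1 The model

Above a known threshold $u>0$, the comprehensive distribution (CD) has density proportional to
$$x^{-(b+1)}\exp[-(x/d)^c],\qquad b\in\mathbb R,\quad c,d>0 .$$
We adjoin the Pareto laws, for which $d=\infty$ and $b>0$. Let $\Lambda_n$ be twice the logarithm of the ratio of the supremum of the likelihood over $c\le\bar c$ to its maximum over Pareto laws. The case $\bar c=\infty$ is the unrestricted family.

Except when power is discussed, $X_1,\dots,X_n$ are independent Pareto variables, and from now on $b$ denotes their true index. The variables $Y_i=b\ln(X_i/u)$ then have the unit exponential law $P$, and the CD densities become
$$q(y)\propto\exp(-\beta y-ve^{\gamma y}),\qquad y\ge0,\quad v\ge0,\quad 0<\gamma=\frac cb\le\kappa=\frac{\bar c}{b}. \tag{1}$$
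If $\lambda_n(\gamma)$ denotes the statistic at fixed $\gamma$, then $\Lambda_n=\sup_{\gamma\le\kappa}\lambda_n(\gamma)$. Its law depends only on $n$ and $\kappa$. We write $Pf=\int f\,dP$, and $P_m$ for the exponential law with mean $m$.

### 2.2 A moment criterion

**Lemma 1.** *We have $\lambda_n(\gamma)=0$ if and only if*
$$\gamma\bar Y<1\quad\text{and}\quad\frac1n\sum_ie^{\gamma Y_i}\ge\frac1{1-\gamma\bar Y}. \tag{2}$$

**Proof.** The fitted null law is $P_{\bar Y}$. With $h(y)=(1/\bar Y-\beta)y-ve^{\gamma y}$, the gain in mean log-likelihood is $n^{-1}\sum h(Y_i)-\ln P_{\bar Y}e^h$. By Jensen's inequality it is at most
$$v\Big[P_{\bar Y}e^{\gamma y}-\frac1n\sum_ie^{\gamma Y_i}\Big].$$
The bracket, which may be $+\infty$, is also the right derivative of the gain in $v$ at $(\beta,v)=(1/\bar Y,0)$. ∎

Thus no cutoff is found exactly when every sample moment of $X$ of order $c\le\bar c$ is at least the corresponding moment of the Pareto law fitted by Hill's estimator. Letting $\gamma\to0$ gives $n^{-1}\sum Y_i^2\ge2\bar Y^2$, the single condition that MPS obtain for the stretched exponential.

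### 2.3 The Gaussian process behind the moments

Put $L=\ln n$ and $s=\gamma-1/2$. The sample covers roughly $[0,L]$, and its fluctuations near $y$ are proportional to $e^{-y/2}$. Appendix A accordingly compares the standardized moment deficit in (2) with
$$Z(s)=\frac1{\sigma(s)}\int_0^Le^{sy}\,dW(y),\qquad\sigma(s)^2=\int_0^Le^{2sy}\,dy, \tag{3}$$
where $W$ is a Brownian motion. This is a continuous analogue of a Kac polynomial of degree $L$ in the variable $e^s$.

Let $\zeta$ be the centered stationary Gaussian process with covariance $\operatorname{sech}t$, and put
$$\Pi(T,x)=\Pr\Big\{\sup_{[0,T]}\zeta\le x\Big\}.$$
For a smooth centered Gaussian process $Z$ of unit variance, the *length* of an interval $I$ is $|I|=\int_I(\mathrm E Z'^2)^{1/2}$. For $\zeta$ this is the ordinary length. We use four known facts. The first two, and the continuity of $\Pi(T,\cdot)$, can be found in Azaïs and Wschebor (2009).

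- **(G1)** Rice's bound: $\Pr\{\sup_IZ>x\}\le1-\Phi(x)+|I|e^{-x^2/2}/(2\pi)$, where $\Phi$ is the standard normal distribution function.
- **(G2)** Slepian's inequality: if all covariances are nonnegative, then $\Pr\{\sup_{I\cup I'}Z\le x\}\ge\Pr\{\sup_IZ\le x\}\Pr\{\sup_{I'}Z\le x\}$.
- **(G3)** If $x_T\to\infty$ and $Te^{-x_T^2/2}/(2\pi)\to\tau$, then $\Pi(T,x_T)\to e^{-\tau}$ (Leadbetter, Lindgren and Rootzén 1983, Theorem 8.2.5).
- **(G4)** If $x_T\to0$ as $T\to\infty$, then $\Pi(T,x_T)=e^{-3T/8+o(T)}$. The insensitivity to $x_T$ is Lemma 2.3 of Dembo et al. (2002). The value $3/8$ is proved by FitzGerald et al. (2022, Section 3.1).

## 3. How often is no cutoff found?

Let $p_n(\kappa)=\Pr\{\Lambda_n=0\}$. For $\kappa<1/2$, put $T_\kappa=-\frac12\ln(1-2\kappa)$.

**Theorem 1.** *For an independent Pareto sample and fixed $\kappa=\bar c/b$, as $n\to\infty$,*
$$
p_n(\kappa)=\begin{cases}
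\Pi(T_\kappa,0)+o(1), & 0<\kappa<1/2,\\
(\ln n)^{-3/16+o(1)}, & \kappa=1/2,\\
(\ln n)^{-3/8+o(1)}, & 1/2<\kappa<1,\\
n^{-1/2+o(1)}, & \kappa=1,\\
\exp\{-n(\ln\kappa+\kappa^{-1}-1)+o(n)\}, & 1<\kappa<\infty .
\end{cases}
$$
*The limit in the first case is positive.*

By Lemma 1, $p_n(\infty)=0$: the unrestricted fit always prefers a cutoff.

The exponent doubles across $\kappa=1/2$ for the following reason. Moments of order slightly below $b/2$ fluctuate mainly through the lower half of the logarithmic range of the data. Those of order slightly above $b/2$ fluctuate through the upper half. Each group produces an independent copy of $\zeta$ over a time of about $\frac12\ln\ln n$, and each copy costs a factor $(\ln n)^{-3/16}$.

The choice $\bar c=1$ allows all exponential and stretched-exponential cutoffs. The five regimes are then $b>2$, $b=2$, the Lévy range $1<b<2$, Zipf's value $b=1$, and $b<1$. For the inverse cubic law $b=3$, the limit lies between $\frac12-\frac{\ln3}{4\pi}>0.412$ and $\frac5{12}<0.417$. The lower bound is (G1). The upper bound is the probability that $\zeta$ is negative at both endpoints, where the correlation is $\sqrt3/2$.

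## 4. Comparison of the Pareto and comprehensive distributions by Wilks' test

### 4.1 Finite samples

**Theorem 2.** *For an independent Pareto sample with $\bar c=\infty$, for every $n\ge2$ and every $z>0$,*
$$\Pr\{\Lambda_n>z\}>e^{-z/2}=\Pr\{\chi_2^2>z\}.$$

The proof uses only the limit $c\to\infty$. The same inequality therefore holds for the likelihood ratio test against a sharply truncated power law with arbitrary real index.

### 4.2 Large samples

**Theorem 3.** *Consider an independent Pareto sample and fixed $\kappa$. If $\kappa<1/2$, then $\Lambda_n$ converges in law to $(\sup_{[0,T_\kappa]}\zeta)_+^2$. Otherwise, for every real $x$,*
$$
\Pr\{\Lambda_n\le2\ln\ln\ln n+x\}\longrightarrow
\begin{cases}
\exp\{-e^{-x/2}/(4\pi)\},&\kappa=1/2,\\
\exp\{-e^{-x/2}/(2\pi)\},&1/2<\kappa\le\infty .
\end{cases}
$$

The first case is of the type studied by Davies (1977). In the other cases, any fixed critical value rejects a true power law with probability tending to one.

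### 4.3 Can another test do better?

For a CD law $Q$, let $K(Q)$ be the minimum of the Kullback–Leibler divergence $\mathrm{KL}(Q\,\|\,\cdot\,)$ over the Pareto laws.

**Theorem 4.** *Fix $\alpha,\eta\in(0,1)$. Let the observations be independent and $\bar c=\infty$.*

*(a) The test that rejects when $\Lambda_n$ exceeds its exact null $(1-\alpha)$-quantile has power tending to one, uniformly over all CD laws with $nK(Q)\ge(1+\eta)\ln\ln\ln n$.*

*(b) For every sequence of level-$\alpha$ tests of the Pareto hypothesis, there are CD laws $Q_n$ with $nK(Q_n)\ge(1-\eta)\ln\ln\ln n$ for large $n$, against which the power is at most $\alpha+o(1)$.*

The triple logarithm is therefore a cost of the detection problem itself, and Wilks' test pays it with the best constant.

## 5. Discussion and Conclusions

### 5.1 Implications for tail modeling

A fitted cutoff is weak evidence by itself. Once exponents up to half the tail index are admitted, exact power laws produce one with probability tending to one.

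For unrestricted $c$, the null law of $\Lambda_n$ has no unknown parameter, so critical values can be simulated at the actual sample size. This is preferable to using Theorem 3, since $\ln\ln\ln n<1$ even for $n=10^6$. By Theorem 2, the exact critical values exceed those of $\chi^2_2$. Under independence, the non-rejections of the Pareto law against the CD that MPS report at high thresholds therefore stand, while marginal rejections need recalibration.

### 5.2 What remains open?

All our results assume independence and a known threshold. They do not cover the clustered volatility of actual returns. Theorem 1 also identifies exponents only, and leaves the prefactors in the decaying regimes undetermined.

## Appendix A. Gaussian approximation of the moments

Except in Appendix C, $n$ is large. Fix $\bar\gamma\in[3/4,1)$. Constants $C$ may change from line to line but depend on neither $n$ nor $\gamma$. For $0\le\gamma\le\bar\gamma$, put
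$$\ell=\ln L,\qquad\gamma^*=\max(\gamma,\tfrac25),\qquad\delta(s)=\max(s,1/L)^{1/2},\qquad U=\sqrt n\,(1-\bar Y).$$
We have
$$n^{\gamma^*}\le C\,\delta(s)\sqrt n\,\sigma(s). \tag{4}$$
For $\gamma\ge2/5$ this follows from $n^{1-2\gamma}\sigma^2=\int_0^Le^{-2sz}dz\ge e^{-2}\delta^{-2}$. For $\gamma<2/5$ it follows from $\sigma^2\ge1/2$.

### A.1 The score

Let $Sf=f-F$, where $F(y)=\int_0^yf$. Integration by parts gives $P_mF=mP_mf$ and $PF^2=2P(fF)$. Hence $S$ is an isometry of $L^2(P)$ into the centered functions, as in Efron and Johnstone (1990). Define
$$g_\gamma(y)=S^2e^{\gamma y}=1+(\gamma-2)y+(1-\gamma)^2\int_0^y(y-z)e^{\gamma z}dz .$$
For $y\ge1$ the integral is at least $\frac12\max(y^2,e^{\gamma(y-1)})$. Consequently
$$|g_\gamma|+|g_\gamma'|\le Ce^{\gamma^*y},\qquad g_\gamma\ge-2y,\qquad g_\gamma\ge e^{\gamma y}/C\ \text{ for }y\ge C. \tag{5}$$

For $\gamma>0$, the function $g_\gamma$ is a positive multiple of $e^{\gamma y}$ plus an affine function, and $P_mg_\gamma=(1-m)^2/(1-\gamma m)$ when $\gamma m<1$. When $\gamma\bar Y<1$, Lemma 1 therefore becomes
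$$\lambda_n(\gamma)=0\iff\sum_ig_\gamma(Y_i)\ge\frac{U^2}{1-\gamma\bar Y}. \tag{6}$$

We also use $\psi_\gamma=S^2(e^{\gamma y}1_{y\le L})$. It equals $g_\gamma$ on $[0,L]$, jumps by $-n^\gamma$ at $L$, and then has constant slope $\int_0^Le^{\gamma z}dz\le Cn^{\gamma^*}$. By the isometry, $1-y=S1$ and $\psi_\gamma/\sigma(s)$ are orthonormal.

### A.2 The coupling

**Lemma 2.** *The sample can be constructed together with $W$ and random variables $\Xi$ and $V\ge1$ so that*
$$\Big|\sum_ig_\gamma(Y_i)+\sqrt n\,\sigma(s)Z(s)\Big|\le\Xi\,n^{\gamma^*}\qquad(0\le\gamma\le\bar\gamma). \tag{7}$$
*Here $\mathrm E\,\Xi\le C$, the variable $V$ is independent of $W$, and $\Pr\{V\ge x\}\le\ell^2/x$. Outside an event of probability $o(1/L)$,*
$$\Xi\le C\ell^2V,\qquad\max_iY_i\le L+\ln V,\qquad|U|\le\ell,\qquad Y_1\le L. \tag{8}$$

**Proof.** Put $N(y)=\#\{i:Y_i\ge y\}$ and $D(y)=N(y)-ne^{-y}$. Mason and van Zwet (1987) construct the sample with a Brownian bridge $B$ such that, for $1\le k\le n$ and $x\ge0$,
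$$\Pr\Big\{\sup_{y\ge\ln(n/k)}|D(y)-\sqrt nB(e^{-y})|>C\ln k+x\Big\}\le Ce^{-x/C}.$$
Apply this with $k=\min(e^j,n)$ and $jx$ in place of $x$, and sum over $j\ge1$. It follows that
$$\Delta=\sup_{0\le y\le L}\frac{|D(y)-\sqrt nB(e^{-y})|}{1+L-y}$$
has an exponential tail, uniformly in $n$.

Now replace the observations above $L$, in order of their indices, by $L+E_1,\dots,L+E_{N(L)}$, where the $E_j$ are new independent unit exponentials. This changes neither the law of the sample nor $D$ on $[0,L]$. Set $V=\max_{j\le\ell^2}e^{E_j}$.

The map $\mathbb Gf=\int_0^1f(-\ln x)\,dB(x)$ is a Gaussian isometry on the centered functions of $L^2(P)$. Hence $\int_0^Lf\,dW=-\mathbb GS^2(e^{y/2}f1_{y\le L})$ defines a Brownian motion. It depends only on $B$, and $\sigma(s)Z(s)=-\mathbb G\psi_\gamma$. Since $Pg_\gamma=0$, integration by parts gives
$$\sum_ig_\gamma(Y_i)=\int_0^\infty g_\gamma'D\,dy,\qquad\mathbb G\psi_\gamma=\int_0^\infty B(e^{-y})\,d\psi_\gamma(y).$$
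By continuity these identities hold for all $\gamma$ simultaneously. Splitting both integrals at $L$ and using (5) gives (7) with
$$\Xi=C\Big(1+\Delta+\sqrt n\,|B(1/n)|+\sqrt n\,\Big|\int_L^\infty B(e^{-y})dy\Big|+\sum_{j\le N(L)}e^{\bar\gamma E_j}\Big).$$
The two Gaussian terms have bounded variances, and $N(L)$ is binomial with mean one. Thus $\mathrm E\,\Xi\le C$. Each of $\Delta$, the two Gaussian terms, $N(L)$, $U^2$ and $Y_1$ exceeds $\ell^2$ with probability at most $Ce^{-\ell^2/C}=o(1/L)$. This gives (8). ∎

### A.3 Two stationary pieces

The following splitting adapts the one that Dembo et al. (2002) use for polynomials. Put $a=\ell^2/L$ and $t(r)=-\frac12\ln(2r)$, so that $t(a)\sim\ell/2$.

**Lemma 3.** *There are copies $\zeta_1,\zeta_2$ of $\zeta$, with $\zeta_1,\zeta_2,V$ independent, such that outside an event of probability $o(1/L)$,*
$$|Z(-r)-\zeta_1(t(r))|+|Z(r)-\zeta_2(t(r))|\le1/L\qquad(a\le r\le\tfrac12). \tag{9}$$
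*For $Z$, the interval $[-a,a]$ has length $O(\ln\ell)$ and $[-\frac12,\frac12]$ has length $O(\ell)$. Moreover $\Pr\{\sup_{[-a,a]}Z\le-1\}\ge\ell^{-C}$.*

**Proof.** On $[0,L/2]$, the Brownian motions $W(y)$ and $W(L)-W(L-y)$ are independent. Continue them with new independent increments to obtain $W_1$ and $W_2$, and set
$$\zeta_j(t(r))=\sqrt{2r}\int_0^\infty e^{-ry}\,dW_j(y).$$
The covariance is $2\sqrt{rr'}/(r+r')=\operatorname{sech}(t(r)-t(r'))$.

Each difference in (9) comes from the integrals over $y>L/2$ and from the normalizing factor $(1-e^{-2rL})^{-1/2}$. The difference and its derivative in $r$ therefore have $L^2$ norms at most $CLe^{-rL/2}\le CLe^{-\ell^2/2}$. The expected supremum of the difference obeys the same bound, and Markov's inequality gives (9).

Next, $\mathrm EZ'(s)^2$ is the variance of the density proportional to $e^{2sy}$ on $[0,L]$. It is at most $\min(L^2,s^{-2})$, which gives both lengths.

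On an interval $I$ of length at most $0.01$,
$$\Pr\Big\{\sup_IZ\le-1\Big\}\ge\Phi(-2)-\mathrm E\int_I|Z'|\ge0.01 .$$
Cover $[-a,a]$ by $O(\ln\ell)$ such intervals and apply (G2). ∎

Let $\Omega$ be the event on which (8) and (9) hold, so that $\Pr(\Omega^c)=o(1/L)$.

## Appendix B. Proof of Theorem 1

Take $\bar\gamma=\max(\kappa,3/4)$ if $\kappa<1$, and $\bar\gamma=3/4$ otherwise. By (4) and (6)–(8), on $\Omega$ and for $0<\gamma\le\bar\gamma$,
$$Z(s)\le-C\ell^2V\delta(s)\ \Longrightarrow\ \lambda_n(\gamma)=0\ \Longrightarrow\ Z(s)\le C\ell^2V\delta(s). \tag{10}$$

### B.1 The case $\kappa<1/2$

Here $\delta=L^{-1/2}$, and $V\le\ell^3$ with probability tending to one. By (9) and (10), $p_n(\kappa)$ lies between $\Pi(T_\kappa,-o(1))-o(1)$ and $\Pi(T_\kappa,o(1))+o(1)$. Continuity gives the limit. Its positivity follows from (G1) on short intervals and (G2).

### B.2 Upper bounds for $1/2\le\kappa<1$

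Discard $\Omega^c$ and $\{V>L^{2/5}\}$, whose probabilities are $o(L^{-3/8})$. Split the rest according to $w\le V<2w$, where $w=2^j\le L^{2/5}$ and $j\ge0$. Put $r_w=\ell^{-6}w^{-2}$, which exceeds $a$. For $s\le r_w$, the last bound in (10) is at most $C/\ell$.

If $\kappa>1/2$, the part of $\{\Lambda_n=0\}$ corresponding to $w$ is thus contained in the intersection of three independent events:
$$V\ge w,\qquad\sup_{[0,t(a)]}\zeta_1\le C/\ell,\qquad\sup_{[t(r_w),t(a)]}\zeta_2\le C/\ell .$$
The last interval has length $\ell/2-\ln w-4\ln\ell$, which lies between $\ell/11$ and $\ell/2$. By (G4), the product of the three probabilities is at most
$$\frac{\ell^2}{w}\,L^{-3/8+o(1)}\,w^{3/8},$$
uniformly in $w$. Summing over $j$ gives $L^{-3/8+o(1)}$. If $\kappa=1/2$, we omit the third event and obtain $L^{-3/16+o(1)}$.

### B.3 Lower bounds for $1/2\le\kappa<1$

Split the range of $s$ at $\pm a$. Lemma 3, (G2) and (G4) give
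$$\Pr\Big\{\sup_{[-1/2,0]}Z\le-\tfrac1\ell\Big\}\ge L^{-3/16+o(1)},\qquad\Pr\Big\{\sup_{[-1/2,1/2]}Z\le-\tfrac1\ell\Big\}\ge L^{-3/8+o(1)} .$$
Both bounds survive intersection with $\Omega\cap\{V\le2\ell^2\}$, because $V$ is independent of $Z$ and $\Pr\{V\le2\ell^2\}\ge1/2$. On the first intersection, (10) gives $\lambda_n(\gamma)=0$ for all $\gamma\le1/2$. This settles $\kappa=1/2$.

Call the second intersection $H$. For $\gamma>1/2$ the coupling error is not small, and we overcome it by inserting one large observation. On $H$, replace $Y_1$ by any $y\in[L+10\ln\ell,\,2L]$. By (8), $y$ is the new maximum, and the new value of $U$ is $O(\ell)$. By (5), (7) and (8), the left side of (6) minus its right side is now at least
$$\frac{\sqrt n\,\sigma(s)}{\ell}+\frac{e^{\gamma y}}C-C\ell^4n^{\gamma^*}.$$
For $s\le0$, the first term is at least $n^{\gamma^*}\sqrt L/(C\ell)$ by (4). For $s\ge0$, the second is at least $\ell^5n^{\gamma^*}/C$. Hence the modified sample satisfies (2) for all $\gamma\le\bar\gamma$.

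Suppose that an event $A$ is symmetric in the observations and that, on $H$, the modified sample belongs to $A$ for every $y\in[y_n,y_n+1]\subset[L+10\ln\ell,2L]$. Conditioning on the index and the value of the maximum gives
$$\Pr(A)\ge n\int_{y_n}^{y_n+1}e^{-y}dy\;\Pr(H)\ge\tfrac12\,ne^{-y_n}\Pr(H). \tag{11}$$
With $A=\{\Lambda_n=0\}$ and $y_n=L+10\ln\ell$, we obtain $p_n(\kappa)\ge\frac12\ell^{-10}\Pr(H)\ge L^{-3/8+o(1)}$.

### B.4 The cases $\kappa\ge1$

For $0<r<1$, let $A_r$ be the event that (2) holds for all $\gamma\le r/\bar Y$. It depends only on the ratios $Y_i/\bar Y$, so it is independent of $\bar Y$. For every $\kappa$, therefore,
$$\Pr(A_r)\Pr\{\kappa\bar Y\le r\}\le p_n(\kappa)\le\Pr(A_r)+\Pr\{\kappa\bar Y<r\}. \tag{12}$$

Let $\kappa=1$ and $r=1-n^{-1/2}$. Insert an observation as in B.3, with $y_n=\frac32L+1$. Then (2) holds for $\gamma\le3/4$. With $\bar Y$ denoting the new mean, the function
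$$\gamma\mapsto\gamma y-L+\ln(1-\gamma\bar Y)$$
is concave. It is positive at $\gamma=3/4$ and at $\gamma=r/\bar Y=1+O(\ell/\sqrt n)$. Between these points the inserted observation alone therefore ensures (2). By (11), $\Pr(A_r)\ge n^{-1/2+o(1)}$. Since $\Pr\{\bar Y\le r\}\to\Phi(-1)$, (12) gives the lower bound.

Conversely, (2) at $\gamma=1$ requires either $U>L$ or $\sum e^{Y_i}\ge x$, where $x=n^{3/2}/L$. The first event has probability at most $Ce^{-L^2/C}$. The second has probability at most
$$n\,\mathrm E\min(1,e^{Y_1}/x)=n(1+\ln x)/x=O(L^2n^{-1/2}).$$

Finally, let $\kappa>1$. Lemma 1 gives $p_n(\kappa)\le\Pr\{\bar Y<1/\kappa\}$. For fixed $r\in(1/2,1)$, apply the right side of (12) with some $\kappa'\in(r,1)$. Together with B.3, it shows that $\Pr(A_r)=e^{-o(n)}$. The left side then gives $p_n(\kappa)\ge e^{-o(n)}\Pr\{\bar Y\le r/\kappa\}$. Apply Cramér's theorem, whose rate function here is $m-1-\ln m$, and let $r\uparrow1$. ∎

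## Appendix C. Proof of Theorem 2

Let
$$f_n(x)=\frac1{(n-1)!}\sum_j(-1)^j\binom nj(x-j)_+^{n-1}$$
be the density of a sum of $n$ independent uniform variables on $[0,1]$. Put $\tau_n=\sum Y_i/\max Y_i$. The vector $(Y_i/\sum_jY_j)$ is uniform on the simplex, so, as in Fisher (1929),
$$\bar F_n(x):=\Pr\{\tau_n\ge x\}=(n-1)!\,f_n(x)/x^{n-1}.$$

**Lemma 4.** *For every $n\ge2$, the function $k_n=\ln\bar F_n$ is concave on $(0,n)$.*

**Proof.** We have $k_n=0$ on $(0,1]$. The formula for $f_n$ gives $(n-1)f_n(x)-xf_n'(x)=nf_{n-1}(x-1)$, so
$$-k_n'(x)=\frac{nf_{n-1}(x-1)}{xf_n(x)}>0\qquad(1<x<n). \tag{13}$$
For $n=2$ this equals $2/[x(2-x)]$, which increases on $(1,2)$.

Let $n\ge3$, so that $k_n$ is $C^1$, and assume the lemma for $n-1$. Take $1<x\le n/2$ and put $z=x-1$. Let $w$ have density $f_{n-1}(z+w)/f_n(x)$ on $[0,1]$. Then $1-w$ is distributed as one of the $n$ uniform variables given that their sum is $x$. By symmetry, $\mathrm Ew=1-x/n\ge1/2$. Using (13) and the induction hypothesis, for noninteger $x$,
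$$
\begin{aligned}
\frac d{dx}\ln(-k_n'(x))&=\mathrm E\big[(\ln f_{n-1})'(z)-(\ln f_{n-1})'(z+w)\big]-\frac1x\\
&\ge(n-2)\,\mathrm E\Big[\frac1z-\frac1{z+w}\Big]-\frac1x\\
&\ge\frac1x\Big[\frac{(n-2)\,\mathrm Ew}z-1\Big]\ge0,
\end{aligned}
$$
because $z+w\le x$ and $z\le(n-2)/2$. Thus $k_n$ is concave on $(0,n/2]$.

On $[n/2,n)$, the symmetry of $f_n$ gives
$$k_n(x)=k_n(n-x)+(n-1)\ln\frac{n-x}x,$$
and both terms are concave there. Since $k_n$ is $C^1$, it is concave throughout. ∎

The statistic is unchanged when the $Y_i$ are rescaled, so take $\max Y_i=1$ and $\sum Y_i=x\in(1,n)$. For every real $\theta$, the density $e^{\theta y}/m(\theta)$ on $[0,1]$, where $m(\theta)=\int_0^1e^{\theta y}dy$, is a limit of densities (1). To see this, take $v=e^{-\gamma\tau}$, let $\gamma\to\infty$, and then let $\tau\downarrow1$. Choose $\theta$ so that this density has mean $x/n$. Then
$$\Lambda_n/2\ge I(x):=\theta x-n\ln m(\theta)+n+n\ln(x/n).$$

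Let $\tilde f(z)=f_n(z)e^{\theta z}/m(\theta)^n$, a probability density with mean $x$. Let $\pi$ be the Gamma density with shape $n$ and mean $x$. The function $\ln(\tilde f/\pi)$ is $k_n$ plus an affine function, so it is concave. Its value at $x$ is $k_n(x)+I(x)$. Jensen's inequality gives
$$k_n(x)+I(x)\ge\int\tilde f\ln(\tilde f/\pi)>0 .$$

Given $z>0$, let $x_z$ solve $\bar F_n(x_z)=e^{-z/2}$. We have shown that $2I(x)>z$ for $x\ge x_z$. By continuity, this also holds for $x\ge x_z-\varepsilon$ with some $\varepsilon>0$. By (13),
$$\Pr\{\Lambda_n>z\}\ge\bar F_n(x_z-\varepsilon)>e^{-z/2}.\qquad∎$$

## Appendix D. Proof of Theorem 3

### D.1 Quadratic approximation

Take $\bar\gamma=3/4$. For $0<\gamma\le\bar\gamma$, the model (1) consists of the laws $dQ_\theta\propto e^{h_\theta}dP$, where
$$h_\theta=n^{-1/2}\big[\theta_1(1-y)-\theta_2\,g_\gamma(y)/\sigma(s)\big],\qquad\theta_2\ge0 .$$
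Their log-likelihood relative to $P$ is the concave function
$$\theta_1U+\theta_2Z_n(s)-\Psi(\theta),\qquad Z_n(s)=-\frac{\sum_ig_\gamma(Y_i)}{\sqrt n\,\sigma(s)},\qquad\Psi(\theta)=n\ln Pe^{h_\theta}. \tag{14}$$
By (4) and (7), $|Z_n-Z|\le C\,\Xi\,\delta$.

**Lemma 5.** *If $1\le R\le1/\delta(s)$, $|\theta|\le R$ and $\theta_2\ge0$, then $\big|\Psi(\theta)-|\theta|^2/2\big|\le CR\,\delta(s)$.*

**Proof.** Write $h=h_\theta$, so that $Ph=0$. Note that $R\le\sqrt L$. By (4) and (5),
$$|h|\le CR\big[n^{-1/2}(1+y)+\delta e^{\gamma^*(y-L)}\big],\qquad h\le CRn^{-1/2}(1+y).$$
On $[0,L]$ the function $h$ is bounded, and $nP(|h|^31_{y\le L})\le CR\delta$ because $3\gamma^*\ge6/5$. For $y>L$,
$$0\le e^h-1-h\le|h|e^{h_+}\le CR\delta\,e^{7(y-L)/8},$$
which contributes $O(R\delta)$ to $nP(e^h-1-h)$.

Replacing $g_\gamma$ by $\psi_\gamma$ in $h$ gives a function $\tilde h$ that equals $h$ on $[0,L]$. By A.1, $nP\tilde h^2=|\theta|^2$ and $nP(\tilde h^21_{y>L})\le CR^2\delta^2$. Hence $nP(e^h-1)=|\theta|^2/2+O(R\delta)$. Taking the logarithm adds only $O(R^4/n)$. ∎

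Put $\rho=1+|U|+|Z_n(s)|$ and $R=4\rho$. If $\rho\delta$ is below a small enough constant, Lemma 5 makes (14) negative on $|\theta|=R$. Concavity then confines the maximum to $|\theta|\le R$. Maximizing with and without the constraint $\theta_2=0$ gives
$$|\lambda_n(\gamma)-Z_n(s)_+^2|\le C\rho\,\delta(s).$$

Both $\rho\delta$ and $|(Z_n)_+^2-Z_+^2|$ are at most $C(1+\Xi)^2(1+|U|+|Z|)\delta$, and $\Xi$ and $U$ are bounded in probability. By (G1) and Lemma 3, $\sup_{s\le a}\delta|Z|\to0$ in probability. On $\Omega$,
$$\sup_{a\le s\le s_0}\delta|Z|\le1/L+\sup_{t\ge t(s_0)}e^{-t}|\zeta_2(t)|,$$
and by stationarity the last term has mean $O(\sqrt{s_0})$. Thus, for every $\eta>0$ and all sufficiently small $s_0>0$,
$$\limsup_n\Pr\Big\{\sup_{-1/2<s\le s_0}|\lambda_n(\gamma)-Z(s)_+^2|>\eta\Big\}\le\eta. \tag{15}$$

### D.2 Steeper cutoffs

**Lemma 6.** *For fixed $\gamma_0\in(1/2,3/4]$, $\sup_{\gamma\ge\gamma_0}\lambda_n(\gamma)$ is bounded in probability.*

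**Proof.** Fix $\nu\in(1/2,\gamma_0)$, and let $M_0=\sup_{y\ge0}(-D(y))_+/(ne^{-y})^\nu$. For $y\ge L$ the ratio is at most one. For $y\le L$, use the variable $\Delta$ and the representation $\sqrt nB(w/n)=W_0(w)-wW_0(n)/n$, where $W_0$ is a Brownian motion. Since $\sup_{w\ge1}|W_0(w)|/w^\nu<\infty$, $M_0$ is bounded in probability.

Put $\mathcal L(h)=\sum h(Y_i)-nP(e^h-1)$. This is concave in $h$, and it is the log-likelihood relative to $P$ when $Pe^h=1$. Hence $\lambda_n(\gamma)\le2\sup\mathcal L(h_0-k)$, the supremum being over
$$h_0=n^{-1/2}[\theta_0+\theta_1(1-y)],\qquad k=e^{\gamma(y-\tau)},\quad-\infty<\tau\le\infty .$$
Let $m=ne^{-\tau}$. For fixed $R$, consider the set $|\theta|\le R$, $m\le R^2$, which is convex in $(\theta,e^{-\gamma\tau})$. On this set $\mathcal L(h_0)=\theta_1U-|\theta|^2/2+o(1)$, and
$$\mathcal L(h_0-k)-\mathcal L(h_0)-\mathcal L(-k)=nP\big[(e^{h_0}-1)(1-e^{-k})\big]=O(n^{1/2-\gamma_0}).$$
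The last bound is uniform in $\gamma\ge\gamma_0$, because $1-e^{-k}\le e^{\gamma_0(y-\tau)}$.

The increasing function $\phi=2(1-e^{-k/2})$ satisfies $\phi\le\min(2,k)$ and $1-e^{-k}=\phi-\phi^2/4$. Therefore
$$\mathcal L(-k)\le-\int_0^\infty\phi'D\,dy-\frac n4P\phi^2\le CM_0m^\nu-\frac m7 .$$
Here we used $\int_{\mathbb R}\phi'e^{-\nu(y-\tau)}dy=\nu\int_{\mathbb R}\phi\,e^{-\nu(y-\tau)}dy\le C$, and $\phi^2/4\ge1/7$ for $y\ge\tau$.

Altogether, $\mathcal L\le M-(|\theta|^2+m)/8+o(1)$ on the set, where $M=U^2+CM_0^{1/(1-\nu)}$. If $M+1<R^2/8$, then $\mathcal L$ is negative where $|\theta|=R$ or $m=R^2$. Since $\mathcal L(0)=0$, concavity bounds its global supremum by $M+1$. The condition on $M$ has probability arbitrarily close to one when $R$ is large. ∎

### D.3 The limit laws

For $\kappa<1/2$, the result follows from (9) and (15).

Otherwise put $x_n=(2\ln\ell+x)^{1/2}$. By (G1) and Lemma 3, $Z$ exceeds $x_n$ on $[-a,a]$ with probability $O(\ln\ell/\ell)$. For fixed $s_0>0$, (9) compares $Z$ on $[-1/2,-a]$ and on $[a,s_0]$ with independent copies of $\zeta$, each over a time $\sim\ell/2$. By (G3), each copy stays below $x_n\pm1/L$ with limiting probability $\exp\{-e^{-x/2}/(4\pi)\}$.

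One such factor occurs for $\kappa=1/2$, and two occur for $\kappa>1/2$. In the latter case take $s_0<\kappa-1/2$. By Lemma 6, the exponents $\gamma\ge1/2+s_0$ do not affect the limit. Apply (15) and let $\eta\to0$. ∎

## Appendix E. Proof of Theorem 4

### E.1 Power of Wilks' test

Rescale $Y$ to have mean one under $Q$. The closest exponential law is then $P$. If $q$ is the density of $Q$ and $h=\ln q+y$, we have $K=K(Q)=Qh$ and
$$\Lambda_n/2\ge\sum_ih(Y_i)-n(\bar Y-1-\ln\bar Y). \tag{16}$$
Since $h$ is concave, $\{h>0\}$ is an interval. As $Q$ and $P$ have equal means, the cut criterion (Karlin and Novikoff 1963) gives $Qf\le Pf$ for convex $f$. In particular $\mathrm{Var}_QY\le1$, so the last term of (16) is bounded in probability, uniformly in $Q$.

We claim that $h\le K+3$. The density $q$ is log-concave with mean one, so its mode $y_0$ is at most $2$. For $y\ge3$,
$$q(y)/2\le Q(Y-y+1)_+\le e^{1-y},$$
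and hence $h(y)\le3$. Next, integrate the inequality $\ln q(y_0)\le\ln q(y)+(y_0-y)q'(y)/q(y)$ against $q$. This gives $\ln q(y_0)\le Q\ln q+1=K$, which proves the claim for $y\le3$.

Now $K=P(he^h-e^h+1)$, and $x^2e^x\le C(1+x_+)(xe^x-e^x+1)$ for all real $x$. Thus $Qh^2\le C(1+K)K$. By Chebyshev's inequality, $\sum h(Y_i)/(nK)\to1$ in probability, uniformly as $n$ and $nK$ tend to infinity. By Theorem 3 the critical value is $2\ln\ell+O(1)$, and (a) follows from (16).

### E.2 The lower bound

We average nearly independent likelihood ratios, a standard device in adaptive testing (see Dümbgen and Spokoiny 2001). Put
$$\mu^2/2=(1-\eta/2)\ln\ell,\qquad M=\lfloor\ell/(3\ln\ell)\rfloor,\qquad t_j=j\ln\ell,\qquad s_j=-\tfrac12e^{-2t_j}.$$
For $1\le j\le M$, let $Q_j$ be the law $Q_\theta$ of D.1 with $s=s_j$ and $\theta=(0,\mu)$.

By Lemma 5, $\Psi=|\theta|^2/2+o(1)$ on the unit disc about $(0,\mu)$, uniformly in $j$. Convexity gives $\nabla\Psi(0,\mu)=(0,\mu)+o(1)$. Therefore
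$$n\,\mathrm{KL}(Q_j\|P)=\mu\,\partial_2\Psi-\Psi=\mu^2/2+o(\mu),$$
and the mean $m_j$ of $Q_j$ satisfies $\sqrt n(1-m_j)=\partial_1\Psi=o(1)$. Since $K(Q_j)=\mathrm{KL}(Q_j\|P)-(m_j-1-\ln m_j)$, we have $nK(Q_j)\ge(1-\eta)\ln\ell$ for large $n$.

By (9) and (14), the likelihood ratio of $Q_j^n$ to $P^n$ is $\exp\{\mu\zeta_1(t_j)-\mu^2/2+o_P(1)\}$, uniformly in $j$. The squared off-diagonal covariances of the $\zeta_1(t_j)$ sum to $O(M/\ell^2)=o(1)$. Their joint law is therefore within $o(1)$, in total variation, of that of independent standard normal variables $\xi_j$. For fixed $1<p<(1-\eta/2)^{-1}$, the inequality of von Bahr and Esseen (1965) gives
$$\mathrm E\Big|\frac1M\sum_je^{\mu\xi_j-\mu^2/2}-1\Big|^p\le CM^{1-p}e^{p(p-1)\mu^2/2}\to0 .$$
Hence the likelihood ratio of $M^{-1}\sum_jQ_j^n$ to $P^n$ tends to one in probability. It has mean one, so the total variation distance tends to zero. The average power of any level-$\alpha$ test over the $Q_j$ is then at most $\alpha+o(1)$, which proves (b). ∎
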